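# The least added energy in total energy-shaping control of mechanical systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total energy shaping can be implemented by connecting a mechanical system to a controller that stores the added energy. This work studies how small that energy can be near the equilibrium, for frictionless systems with a controllable linearisation. If the plant has $m$ actuators and $\nu>m$ unstable poles in a band of fixed ratio, a passive controller of this kind must, at some momentum, store a multiple of the plant's kinetic energy that is exponential in $\nu/m$. The bound is given by a Zolotarev number, and linear plants are constructed for which it is exact. Other controllers can do only polynomially better: with $n$ degrees of freedom, energy shaping designed for the linearisation is within a factor $64n^3$ of the least worst-case kinetic energy overshoot that any input achieves after a small velocity disturbance. Finally, the pole of a cart-pole with fixed masses is divided into $N$ equal links. The least peak work with which any controller can contain every small velocity disturbance is shown to be $C^{N+o(N)}$ times the energy of the disturbance, with an explicit constant $C=27.31\ldots$.

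## I. INTRODUCTION

Interconnection and Damping Assignment, Passivity-Based Control (IDA-PBC) stabilises a mechanical system by assigning it a new mass matrix and a new potential energy [2]. For underactuated systems, these must satisfy the matching conditions. Most of the literature concerns the existence and computation of solutions to those conditions.

Control-by-Interconnection (CbI) treats the controller as a second physical system that exchanges power with the plant [3]. Ferguson [1] showed that total energy shaping has this form. The controller in [1] stores the difference between the closed-loop and open-loop energies, and its passivity depends on the sign of an *added inverse mass*. This gives physical meaning to a quantitative question: how much energy must the controller hold, compared with the plant?

In this work, the least added kinetic energy at the equilibrium is related to the forced oscillations of the plant. This relation yields a sharp lower bound in terms of the unstable poles and a comparison of energy shaping with all other control inputs. For the multi-link cart-pole, the exact exponential rate is obtained and is shown to apply to passive controllers of any order and structure. All results are local.

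**Notation.** The Euclidean norm is $|\cdot|$ and $\sigma_i(X)$ is the $i$-th largest singular value of $X$. For $D=D^\top>0$, $\operatorname{cond}(D)=\lambda_{\max}[D]/\lambda_{\min}[D]$. The vector of ones is $\mathbf 1$ and $\hat f(\omega)=\int e^{-i\omega t}f(t)\,dt$.

## II. BACKGROUND AND PROBLEM FORMULATION

### A. Underactuated mechanical systems

The plants considered are

$$
\begin{aligned}
\dot q&=\nabla_pH,\qquad \dot p=-\nabla_qH+Gu,\qquad y=G^\top\nabla_pH,\\
H&=T+V(q),\qquad T=\tfrac12p^\top M^{-1}(q)p,
\end{aligned}\tag{1}
$$

where $q,p\in\mathbb R^n$, the functions $M>0$ and $V$ are smooth, and $G\in\mathbb R^{n\times m}$ is constant with rank $m<n$. The target is the origin, with $V(0)=0$ and $\nabla V(0)=0$.

A linear change of coordinates gives $M(0)=I$, and this normalisation is used unless stated otherwise. Let $K=\nabla^2V(0)$ and let $E\in\mathbb R^{(n-m)\times n}$ satisfy $EG=0$ and $EE^\top=I$. The linearisation is $\ddot q+Kq=Gu$. Its unstable poles are the numbers $s>0$ for which $-s^2$ is an eigenvalue of $K$.

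**The linearisation is assumed controllable throughout.** Equivalently, $E(K-\lambda I)$ has full row rank for every real $\lambda$.

### B. Total energy shaping and the added energy

A *design* is a smooth local solution $H_d=\frac12p^\top M_d^{-1}(q)p+V_d(q)$ of the matching conditions of [2], with $M_d>0$ and a local minimum of $V_d$ at the origin. The potential energy condition is

$$
E\{\nabla V-M_dM^{-1}\nabla V_d\}=0.\tag{2}
$$

In the CbI scheme of [1], the controller stores $H_d-H$. The kinetic part of this energy is

$$
T_a=\tfrac12p^\top M_a^{-1}(q)p,\qquad M_a^{-1}:=M_d^{-1}-M^{-1}.\tag{3}
$$

Put $D=M_d(0)$ and $K_d=\nabla^2V_d(0)\ge0$. Differentiating (2) gives

$$
E(K-DK_d)=0.\tag{4}
$$

A matrix $D>0$ is called *admissible* if (4) holds for some symmetric $K_d\ge0$, and *strictly admissible* if it holds for some $K_d>0$. For a linear plant, every strictly admissible $D$ gives a design with constant $M_d$. Define

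$$
\kappa^\star=\inf\{\operatorname{cond}(D):D\text{ admissible}\}.\tag{5}
$$

In the original coordinates, $\operatorname{cond}(D)$ is the ratio of the extreme eigenvalues of $M^{-1}(0)M_d(0)$.

A passive controller has storage bounded from below, which requires $M_a^{-1}(0)\ge0$, or $D\le I$. In that case

$$
\max_{p\ne0}\frac{T_a(0,p)}{T(0,p)}=\frac1{\lambda_{\min}[D]}-1\ \ge\ \operatorname{cond}(D)-1\ \ge\ \kappa^\star-1.\tag{6}
$$

Multiplying $H_d$ by a positive constant preserves the matching conditions, and a suitable constant makes the first inequality an equality.

### C. Comparison with arbitrary inputs

Two further quantities are defined on the nonlinear plant (1), without reference to a design method. Both concern trajectories on $t\ge0$ that start at $(q,p)=(0,p_0)$. Inputs are arbitrary locally integrable functions and may depend on $p_0$.

- The *overshoot* $\Theta$ is the infimum of all $\theta$ such that, for every sufficiently small $p_0$, some input achieves $T(t)\le\theta\,T(0)$ for all $t$.
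- The *peak work* $W$ is the infimum of all $w$ such that, for every $\delta>0$ and every sufficiently small $p_0$, some input achieves $|(q,p)|\le\delta$ and $\int_0^tu^\top y\le w\,T(0)$ for all $t$.

Any controller with storage $S\ge0$ and $\dot S\le-u^\top y$ satisfies $S(0)\ge\int_0^tu^\top y$. Thus $W$ bounds from below the worst-case ratio $S(0)/T(0)$ for every passive controller that keeps the plant near the origin in this sense.

### D. Contributions

There are three contributions.

**C.1** It is shown that $\Theta\le\kappa^\star<64n^3\,\Theta$ for every plant of Section II-A (Proposition 2).

**C.2** The least value of $\kappa^\star$ over plants with $m$ actuators and $\nu$ unstable poles in a given band is determined exactly (Proposition 3). For underactuation degree one, $\kappa^\star$ is computed for each plant and is approached by nonlinear designs (Proposition 4).

**C.3** For a cart carrying $N$ equal links, each of $\kappa^\star$, $\Theta$ and $W$ equals $(27.31\ldots)^{N+o(N)}$, provided that the ratio of cart mass to link mass is at least two and subexponential in $N$ (Proposition 5).

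### E. Related works

Zenkov [4] showed that controllable linear mechanical systems can be stabilised by energy shaping. Chang [5] gave necessary and sufficient conditions for linear systems and for underactuation degree one. Harandi and Namvar [6] use optimisation to reduce the kinetic terms in the control signal. No general lower bound on the change of mass, or comparison of it with arbitrary inputs, appears to be available.

The closest quantitative results come from linear systems theory and linear algebra. The subspaces used in Section III are those of eigenstructure assignment [7], and the role of Cauchy matrices in the conditioning of pole placement is known from [8]. Olshevsky [9] showed that clustered eigenvalues force a large $\ell^2$ norm of the input. That norm differs from mechanical work, which is indefinite at an unstable equilibrium.

The inequality in Proposition 3 is an application of a theorem of Beckermann and Townsend [10]; see [11] for related condition number bounds. The main addition here is the family of plants that attains it. Three classical ideas are also used: determinant maximisation [12], the estimate of an impulse response by Hankel singular values [13], and optimal scaling by a Perron vector [14]. Controllability and stabilisation of a chain pendulum on a cart were studied in [15].

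## III. ADDED MASS AND FORCED OSCILLATIONS

In this section, admissible mass matrices are described through sinusoidal motions of the linearised plant. The amplitudes that can be sustained at frequency $\sqrt\lambda$ form the subspace

$$
\mathcal S_\lambda=\{\phi:(K-\lambda I)\phi\in\operatorname{range}G\},\qquad \mathcal S_\infty=\operatorname{range}G.
$$

The orthogonal projector onto $\mathcal S_\lambda$ is

$$
\Pi(\lambda)=I-(K-\lambda I)E^\top\left[E(K-\lambda I)^2E^\top\right]^{-1}E(K-\lambda I).\tag{7}
$$

By controllability it is continuous on $[0,\infty]$, with $\Pi(\infty)=I-E^\top E$.

**Lemma 1.**

1. Every admissible $D$ can be written as $\Phi\Phi^\top$, where $\Phi$ is square and $E(K\Phi-\Phi\Lambda)=0$ for a diagonal $\Lambda\ge0$.
2. Every positive definite finite sum $D=\sum_i\phi_i\phi_i^\top$ with $\phi_i\in\mathcal S_{\lambda_i}$ and $\lambda_i\in[0,\infty]$ is a limit of strictly admissible matrices.

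In particular, (5) is unchanged if only strictly admissible matrices are allowed.

*Proof.* For the first claim, write $D^{1/2}K_dD^{1/2}=O\Lambda O^\top$ with $O$ orthogonal and set $\Phi=D^{1/2}O$. Then $DK_d\Phi=\Phi\Lambda$, and (4) gives the result.

For the second claim, suppose first that all $\lambda_i$ lie in $(0,\infty)$. Then $Y=\sum_i\lambda_i\phi_i\phi_i^\top$ is positive definite and $EKD=EY$. Hence (4) holds with $K_d=D^{-1}YD^{-1}>0$. If $\lambda_i\in\{0,\infty\}$, replace $\phi_i$ by $\Pi(\lambda)\phi_i$ and let $\lambda\to\lambda_i$. ∎

The extent to which forced oscillations reach every direction is measured by

$$
r=\min_{|a|=1}\ \max_{\lambda\in[0,\infty]}|\Pi(\lambda)a|\ \le1.\tag{8}
$$

If $\Pi(\lambda)a=0$ for all $\lambda$, then $a^\top(K-\lambda I)^{-1}G=0$ for large $\lambda$, so $a^\top K^jG=0$ for all $j$. Controllability therefore gives $r>0$.

**Proposition 1.** Every plant of Section II-A satisfies

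$$
\frac1{nr^2}\le\kappa^\star\le\frac n{r^2}.\tag{9}
$$

*Proof.* Let $a$ attain (8), let $D$ be admissible, and let $\phi_i$ be the columns of the factor in Lemma 1. Then

$$
\lambda_{\min}[D]\le\sum_i(a^\top\phi_i)^2\le r^2\operatorname{tr}D\le nr^2\lambda_{\max}[D].
$$

For the upper bound, let $\mathcal U$ be the compact set of unit vectors in $\bigcup_\lambda\mathcal S_\lambda$. Let $D$ maximise the determinant over the convex hull of $\{\phi\phi^\top:\phi\in\mathcal U\}$. Then $\operatorname{tr}D=1$, and $D>0$ because $\mathcal U$ spans $\mathbb R^n$. Differentiating $\log\det((1-t)D+t\phi\phi^\top)$ at $t=0$ gives $\phi^\top D^{-1}\phi\le n$ on $\mathcal U$.

For any unit vector $b$, choose $\phi\in\mathcal U$ with $b^\top\phi\ge r$. Then

$$
r^2\le(b^\top Db)(\phi^\top D^{-1}\phi)\le n\,b^\top Db.
$$

Thus $\operatorname{cond}(D)\le n/r^2$, and Lemma 1 completes the proof. ∎

The number $r$ also constrains motions that are not sinusoidal. This leads to the comparison between energy shaping and arbitrary inputs.

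**Proposition 2.** Every plant of Section II-A satisfies

$$
\Theta\le\kappa^\star\le n\,[8(n-m)+1]^2\,\Theta<64n^3\,\Theta.\tag{10}
$$

If $V\le0$ near the origin, then also $W\le\kappa^\star-1$. These upper bounds on $\Theta$ and $W$ are achieved, up to any positive tolerance, by exponentially stabilising energy-shaping feedback designed for the linearisation.

*Proof.* Let $D$ be strictly admissible. By (4), the equation

$$
Gu=(K-DK_d)q-GG^\top D^{-1}p\tag{11}
$$

defines a feedback. Along the linearised closed loop, $\frac12p^\top D^{-1}p+\frac12q^\top K_dq$ has derivative $-|G^\top D^{-1}p|^2$. Hence $|p(t)|^2\le\operatorname{cond}(D)|p_0|^2$.

Without the last term of (11), the linearised loop is lossless and controllable, so it is observable from its passive output. The damped loop is therefore exponentially stable. Consequently, the nonlinear and linear trajectories differ by $O(|p_0|^2)$, uniformly in $t\ge0$. This proves $\Theta\le\kappa^\star$. If $V\le0$, then $\int_0^tu^\top y=H(t)-H(0)\le T(t)-T(0)$, which gives $W\le\kappa^\star-1$.

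For the converse, fix $\theta>\Theta$ and let $a$ attain (8). Take trajectories from $(0,\varepsilon a)$ with $T\le\theta\varepsilon^2/2$. On each bounded time interval, $q$ and $p$ are $O(\varepsilon)$, so

$$
\dot q=p+O(\varepsilon^2),\qquad E\dot p=-EKq+O(\varepsilon^2).
$$

By the Arzelà–Ascoli theorem, along some sequence $\varepsilon\to0$ the functions $q/\varepsilon$ converge locally uniformly to a Lipschitz function $\bar q$ with $\bar q(0)=0$. Its derivative $\bar p$ satisfies, almost everywhere,

$$
|\bar p(t)|\le\sqrt\theta,\qquad E\bar p(t)=Ea-\int_0^tEK\bar q(s)\,ds.\tag{12}
$$

Extend $\bar q$ to an odd function on $\mathbb R$. Then (12) holds on all of $\mathbb R$, so $E(K-\omega^2I)\hat{\bar p}=0$ as a tempered distribution. By (7), $\hat{\bar p}=\Pi(\omega^2)\hat{\bar p}$.

Define $h:\mathbb R\to\mathbb R^n$ by $\hat h(\omega)=[\Pi(\omega^2)-\Pi(\infty)]a$. This transform is real, even, rational and strictly proper, and has no real poles. Thus $h$ is even and decays exponentially, and

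$$
a^\top E^\top E\,\bar p(t)=\int_{\mathbb R}h^\top(t-s)\,\bar p(s)\,ds.\tag{13}
$$

It remains to bound $\int|h|$. Put $\ell=2(n-m)$. The entries of $\hat h$ have the common denominator $\det[E(K-\omega^2I)^2E^\top]$, which has $\ell$ zeros in the upper half-plane. On $t>0$, all entries of $h$ therefore solve one scalar constant-coefficient differential equation of order $\ell$. It follows that the Hankel operator with kernel $h(t+s)$, acting on scalar functions in $L^2(0,\infty)$, has rank at most $\ell$.

This operator is the map from past inputs to future outputs of the Fourier multiplier $\Pi(\omega^2)a$, since the constant $\Pi(\infty)a$ does not contribute to that map. Its norm is therefore at most $r$. Its singular value decomposition reads

$$
h(t+s)=\sum_{i\le\ell}\sigma_i\,b_i(t)c_i(s),\qquad \sigma_i\le r,
$$

with continuous functions $b_i,c_i$ of unit $L^2$ norm. Setting $s=t$ and applying the Cauchy–Schwarz inequality gives

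$$
\int_{\mathbb R}|h|=4\int_0^\infty|h(2t)|\,dt\le4\ell r.
$$

By (12), both sides of (13) have continuous representatives. Evaluating them at $t=0$ gives $|Ea|^2\le4\ell r\sqrt\theta$. Also $1-|Ea|^2=|\Pi(\infty)a|^2\le r^2\le r\sqrt\theta$, since $\theta\ge1$. Adding these inequalities yields $r^{-2}\le(4\ell+1)^2\theta$, and (9) gives (10). ∎

## IV. SHARP BOUNDS ON THE ADDED MASS

In this section, the least possible value of $\kappa^\star$ is found when a band of unstable poles is prescribed. For disjoint closed sets $\mathcal E,\mathcal F$, the Zolotarev number $Z_k(\mathcal E,\mathcal F)$ is the infimum of $\sup_{\mathcal E}|R|/\inf_{\mathcal F}|R|$ over rational functions $R$ of degree at most $k$. It is symmetric in the two sets, non-increasing in $k$ and invariant under Möbius maps.

Fix $0<s_-<s_+$ and put $\gamma=s_+/s_-$. Define $\alpha>1$ by $(\alpha+1)^2=4\alpha\gamma^2$, and write $Z_k=Z_k([-\alpha,-1],[1,\alpha])$. The following known results are required.

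**(Z1)** [10, Thm. 2.1] If $A_1,A_2$ are normal matrices with spectra in $\mathcal E,\mathcal F$ and $\operatorname{rank}(A_1X-XA_2)\le m$, then $\sigma_{1+mk}(X)\le Z_k(\mathcal E,\mathcal F)\,\sigma_1(X)$.

**(Z2)** (Zolotarev; see [16].) For $k\ge1$ there is a real polynomial $f$ of degree $k$, with all zeros in $(1,\alpha)$, such that $|f(x)/f(-x)|\le\sqrt{Z_k}$ on $[1,\alpha]$. Equality holds, with alternating signs of the quotient, at points $1=x_0<\dots<x_k=\alpha$.

**(Z3)** [10, Sec. 3] $Z_k\le4\exp(-\pi^2k/\log4\alpha)$.

**Proposition 3.** Let $\nu>m$ and $k=\lceil\nu/m\rceil-1$. If a plant of Section II-A has at least $\nu$ unstable poles in $[s_-,s_+]$, counted with multiplicity, then

$$
\kappa^\star\ \ge\ Z_k^{-2}\ \ge\ \frac1{16}\exp\left(\frac{\pi^2k}{\log4\gamma}\right).\tag{14}
$$

For all such $m,\nu,s_-,s_+$, there is a controllable linear plant with $n=\nu$ and $\nu$ unstable poles in $[s_-,s_+]$ for which $\kappa^\star=Z_k^{-2}$.

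*Proof.* The Möbius map

$$
\psi(x)=\frac{s_-^2(\alpha+1)}2\,\frac{x-1}{\alpha-x}
$$

takes $[1,\alpha]$ to $[0,\infty]$ and $[-\alpha,-1]$ to $[-s_+^2,-s_-^2]$.

Let $D=\Phi\Phi^\top$ be admissible, with $\Phi,\Lambda$ as in Lemma 1. Choose $U\in\mathbb R^{\nu\times n}$ with orthonormal rows such that $UK=K_0U$, where $K_0$ is diagonal with entries in $[-s_+^2,-s_-^2]$. For $X=U\Phi$, the matrix

$$
K_0X-X\Lambda=U(K\Phi-\Phi\Lambda)
$$

has rank at most $m$. Since $1+mk\le\nu$, (Z1) gives $\sigma_\nu(X)\le Z_k\sigma_1(X)$. As $XX^\top=UDU^\top$, it follows that $\operatorname{cond}(D)\ge Z_k^{-2}$. The second inequality in (14) follows from (Z3) and $\alpha\le4\gamma^2$.

The extremal plant is constructed first for $m=1$. With the points of (Z2), define for $0\le i,j\le k$

$$
P_i=\prod_l(x_i+x_l),\qquad Q_i=\prod_{l\ne i}|x_i-x_l|,\qquad d_i=\sqrt{P_i/Q_i},
$$

and

$$
M=I,\qquad K=\operatorname{diag}(\psi(-x_i)),\qquad G_i=\frac{d_i}{\alpha+x_i},\qquad \Phi_{ij}=\frac{d_id_j}{x_i+x_j}.\tag{15}
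$$

The eigenvalues of $K$ are distinct and all $G_i$ are non-zero, so the plant is controllable. For $j<k$,

$$
\psi(x_j)-\psi(-x_i)=\frac{s_-^2(\alpha^2-1)}{2(\alpha-x_j)}\cdot\frac{x_i+x_j}{\alpha+x_i}.
$$

Hence column $j$ of $\Phi$ lies in $\mathcal S_{\psi(x_j)}$. Column $k$ is a multiple of $G$ and lies in $\mathcal S_\infty$.

To find the singular values of $\Phi$, associate with any real polynomial $g$ of degree at most $k$ the vectors $g^\pm_i=g(\pm x_i)/\sqrt{P_iQ_i}$. Lagrange interpolation gives

$$
g(-x_i)=\sum_j\frac{(-1)^jP_i}{(x_i+x_j)Q_j}\,g(x_j).
$$

With $\Sigma=\operatorname{diag}((-1)^j)$, this reads

$$
g^-=\Phi\Sigma g^+.\tag{16}
$$

Applying (16) also to $g(-x)$ shows that $(\Phi\Sigma)^2=I$. Thus $\Phi^{-1}=\Sigma\Phi\Sigma$ has the same norm as $\Phi$.

Now take $g=f$ from (Z2), with its sign chosen so that $f>0$ on $(-\infty,1]$. The vector $f^-$ has positive entries, and alternation gives $\Sigma f^+=\sqrt{Z_k}\,f^-$. By (16), $\Phi f^-=Z_k^{-1/2}f^-$. Since $\Phi$ is symmetric with positive entries, the Perron–Frobenius theorem gives $\sigma_1(\Phi)=Z_k^{-1/2}$. The spectrum of $\Phi\Phi^\top$ therefore lies in $[Z_k,Z_k^{-1}]$, and Lemma 1 gives $\kappa^\star\le Z_k^{-2}$.

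For general $m$, take a direct sum of $m$ such plants whose dimensions are at most $k+1$ and sum to $\nu$. A block of dimension one is fully actuated, with $K=-s_-^2$ and $\Phi=1$. By monotonicity of the Zolotarev numbers, the spectrum of the block diagonal matrix $\Phi\Phi^\top$ again lies in $[Z_k,Z_k^{-1}]$. ∎

**Corollary 1.** Under the hypotheses of Proposition 3, every passive controller of the form in [1] has $T_a(0,p)\ge(Z_k^{-2}-1)\,T(0,p)$ for some $p\ne0$, and this constant cannot be increased. Moreover, $\Theta>Z_k^{-2}/(64n^3)$.

*Proof.* Combine Proposition 3 with (6), Lemma 1 and (10). ∎

For underactuation degree one, which includes both examples of [1], there is a formula for each plant.

**Proposition 4.** Consider a plant of Section II-A with $n-m=1$, and write $E=e^\top$. Then

$$
\kappa^\star=\frac{1+\beta}{1-\beta},\qquad \beta=\max\left\{0,-\frac{e^\top Ke}{|Ke|}\right\}.\tag{17}
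$$

Every strictly admissible $D$ equals $M_d(0)$ for a design of the nonlinear plant in which $V_d$ has a non-degenerate minimum.

*Proof.* Controllability makes $e$ and $Ke$ linearly independent, so $\beta<1$. Condition (4) reads $K_dDe=Ke$. Admissibility thus implies $(Ke)^\top De\ge0$, and the strict inequality implies strict admissibility.

If $\beta>0$, the angle between $e$ and $Ke$ is $\pi/2+\arcsin\beta$. Hence every admissible $D$ has $\sin\angle(e,De)\ge\beta$. The Kantorovich inequality states that

$$
\sin\angle(e,De)\le\frac{\kappa-1}{\kappa+1},\qquad\kappa=\operatorname{cond}(D),
$$

which gives the lower bound in (17).

Equality in the Kantorovich inequality holds for $D=\operatorname{diag}(1,\kappa)$ and $e$ parallel to $(\sqrt\kappa,1)$. Place this configuration in the plane of $e$ and $Ke$, with $De$ turned towards $Ke$, and extend $D$ by the identity. The result is strictly admissible whenever $(\kappa-1)/(\kappa+1)>\beta$. This proves (17).

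The nonlinear extension follows the method of [5]. By [5, Eq. (41)], the kinetic matching conditions reduce to

$$
e^\top M_dM^{-1}\nabla(e^\top M_de)+e^\top M_d(\partial_eM^{-1})M_de=0,
$$

where $\partial_e$ is the derivative along $e$. With $M_d=\rho(q)D$ and $b(q)=M^{-1}(q)De$, this equation and (2) become

$$
(e^\top De)\,b^\top\nabla\log\rho=-e^\top D(\partial_eM^{-1})De,\qquad \rho\,b^\top\nabla V_d=e^\top\nabla V.
$$

The field $b$ is transverse to the hyperplane $e^\top q=0$ at the origin. Solve the two equations in turn by characteristics, with $\rho=1$ and $V_d=\frac12q^\top K_dq$ on that hyperplane. By (4), the derivative of $V_d-\frac12q^\top K_dq$ along $b$ is $O(|q|^2)$. This difference is therefore $O(|q|^3)$. ∎

## V. EXAMPLE APPLICATIONS

### A. Cart-pole example

For a cart of mass $m_c$ carrying a point mass $m_p$ on a massless rod, (17) gives $\beta=\sqrt{m_c/(m_c+m_p)}$. The unit parameters of [1] give

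$$
M(0)=\begin{bmatrix}2&1\\1&1\end{bmatrix},\qquad\kappa^\star=3+2\sqrt2\approx5.83.
$$

The added inverse mass used in [1] has $\operatorname{cond}(D)=17+12\sqrt2\approx33.97$. In the same coordinates, the choice

$$
M_a^{-1}(0)=\frac5{29}\begin{bmatrix}4&-14\\-14&49\end{bmatrix}
$$

has $\operatorname{cond}(D)=6$. It is strictly admissible because $(M^{-1}M_d)_{22}<0$ at the origin.

### B. Multi-link cart-pole example

Now let the cart carry a planar chain of $N$ equal massless rods, each ending in an equal point mass. The only input is the horizontal force on the cart. Units are chosen so that each point mass, each rod length and gravity equal one. This does not affect $\kappa^\star$, $\Theta$ or $W$. If the physical masses of the cart and of the whole chain are fixed, the cart mass $m_c$ in these units is proportional to $N$.

Let $\eta_0,\dots,\eta_{N-1}$ be the horizontal offsets of the masses from the cart, numbered from the top, and put $\eta_N=0$. Near the upright position,

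$$
V=\sum_{j=0}^{N-1}(j+1)\left(\sqrt{1-(\eta_j-\eta_{j+1})^2}-1\right)\le0.
$$

Its quadratic part is $-\frac12\eta^\top A\eta$, where $(A\eta)_j=(2j+1)\eta_j-(j+1)\eta_{j+1}-j\eta_{j-1}$. Let $v$ be the cart velocity, let $p_u$ be the momentum conjugate to $\eta$, and put $\xi=(\eta,p_u,v)$. Then

$$
\begin{aligned}
\dot\eta&=p_u-v\mathbf 1+O(|\xi|^3),\qquad \dot p_u=A\eta+O(|\xi|^3),\\
2H&=m_cv^2+|p_u|^2-\eta^\top A\eta+O(|\xi|^4).
\end{aligned}\tag{18}
$$

The matrix $A$ is the recurrence matrix of the Laguerre polynomials $L_j$. Its eigenvalues are the zeros $0<z_1^2<\dots<z_N^2$ of $L_N$, where $z_k>0$, and its eigenvectors are $(L_j(z_k^2))_{j<N}$. The following classical facts are used; see [17] for the first three and [18] for the last.

**(L1)** At a zero $x$ of $L_N$, $\sum_{j<N}L_j(x)=-L_N'(x)$ and $\sum_{j<N}L_j(x)^2=xL_N'(x)^2$.

**(L2)** $e^{\omega^2}L_N(-\omega^2)=\frac1{\pi N!}\int_0^\infty\!\int_0^\pi t^Ne^{-t+2\omega\sqrt t\cos\vartheta}\,d\vartheta\,dt$.

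**(L3)** The function $g(z)=\sqrt z\,e^{-z^2/2}L_N(z^2)$ solves $g''+(4N+2-z^2+\frac1{4z^2})g=0$.

**(L4)** The empirical distribution of the points $z_k/(2\sqrt N)$ converges weakly to $\frac4\pi\sqrt{1-s^2}\,ds$ on $[0,1]$.

By (L1), the unit eigenvectors $o_k$ can be signed so that $o_k^\top\mathbf 1=1/z_k$. Together with the trace of $A$ and Gershgorin's theorem, this gives

$$
\sum_kz_k^{-2}=N,\qquad\sum_kz_k^2=N^2,\qquad N^{-1}\le z_k^2\le4N.\tag{19}
$$

In the linearised plant, the absolute modal displacements obey $\ddot X_k=z_k^2X_k-z_kq_c$, where $q_c$ is the cart position. In the normalised coordinates $(\sqrt{m_c}\,q_c,X)$, the space $\mathcal S_{\omega^2}$ is thus spanned by

$$
\phi(\omega)=\left(\sqrt{m_c},\ \frac{z_1}{z_1^2+\omega^2},\dots,\frac{z_N}{z_N^2+\omega^2}\right).\tag{20}
$$

The components are linearly independent functions, so the linearisation is controllable. Define

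$$
B_j=\prod_{k\ne j}\left|\frac{z_j+z_k}{z_j-z_k}\right|,\qquad B=\max_jB_j.
$$

A large kinetic overshoot need not imply large work, since the chain can draw energy from gravity. The next lemma rules out a substantial saving of this kind.

**Lemma 2.** For the nonlinear $N$-link cart-pole with $m_c\ge2$,

$$
\frac{B^2}{48N^{3/2}}-\frac32\sqrt N\ \le\ 1+W\ \le\ \kappa^\star\ \le\ 17N^2(N+1)(m_c+N)B^2.\tag{21}
$$

*Proof.* The middle inequality follows from Proposition 2.

*Upper bound.* Let $a=(a_0,\dots,a_N)$ attain (8), and put

$$
F(s)=a_0\sqrt{m_c}+\sum_k\frac{a_kz_k}{z_k^2-s^2},\qquad R=r\sqrt{m_c+N}.
$$

By (19) and (20), $|F(i\omega)|=|a^\top\phi(\omega)|\le R$. Letting $\omega\to\infty$ gives $|a_0|\le R$. The function $F(s)\prod_k\frac{z_k-s}{z_k+s}$ is analytic in the right half-plane and is bounded there by $R$, by the maximum principle. Evaluation at $z_j$ gives $|a_j|\le4z_jB_jR$. Hence $1\le17N^2B^2R^2$, and (9) with $n=N+1$ gives the upper bound.

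*Lower bound.* Choose $j$ with $B_j=B$. Start the plant at $q=0$ with $v=0$ and $p_u=\varepsilon o_j$, so that $T(0)=\varepsilon^2/2$. Put

$$
\tau=\frac1{2N},\qquad\|g\|^2=\int_0^\infty e^{-2\tau t}|g(t)|^2dt.
$$

By (19), $\tau\le z_k/2$ for every $k$. Let $\tilde v(t)=e^{-\tau t}v(t)$, extended by zero to $t<0$. The remainders in (18) are omitted at first and are restored in the last step.

The variables $\zeta_k^\pm=o_k^\top(p_u\pm z_k\eta)$ satisfy

$$
\dot\zeta_k^+=z_k\zeta_k^+-v,\qquad\dot\zeta_k^-=-z_k\zeta_k^-+v,\qquad2H=m_cv^2+\sum_k\zeta_k^+\zeta_k^-.
$$

On a bounded trajectory, with $\delta_{kj}$ the Kronecker symbol,

$$
\begin{aligned}
\zeta_k^+(t)&=\int_t^\infty e^{-z_k(s-t)}v(s)\,ds,\\
\zeta_k^-(t)&=\varepsilon\delta_{kj}e^{-z_jt}+\int_0^te^{-z_k(t-s)}v(s)\,ds.
\end{aligned}\tag{22}
$$

After multiplication by $e^{-\tau t}$, the two integrals act on $\tilde v$ as the Fourier multipliers $(z_k-\tau-i\omega)^{-1}$ and $(z_k+\tau+i\omega)^{-1}$. The output of the second vanishes for $t<0$. By Plancherel's theorem, the part of $\int_0^\infty2He^{-2\tau t}dt$ that is quadratic in $v$ therefore equals

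$$
\frac1{2\pi}\int_{\mathbb R}\left[m_c+\sum_k\operatorname{Re}\frac1{(z_k+i\omega)^2-\tau^2}\right]|\hat{\tilde v}(\omega)|^2\,d\omega.\tag{23}
$$

The function in (L2) is a positive mixture of exponentials in $\omega$, so its logarithm is convex. Consequently,

$$
\sum_k\operatorname{Re}\frac1{(z_k+i\omega)^2}=\frac12\frac{d^2}{d\omega^2}\log L_N(-\omega^2)\ge-1.
$$

Including $\tau^2$ in the denominators changes this sum by at most $\frac43\tau^2\sum_kz_k^{-4}\le\frac13$. Since $m_c\ge2$, the expression (23) is at least $\frac23\|v\|^2$.

The remaining contribution comes from the first term of $\zeta_j^-$. Its modulus is at most

$$
\frac{\|v\|}{z_j-\tau}\cdot\frac{\varepsilon}{\sqrt{2z_j}}\le\sqrt2\,N^{3/4}\varepsilon\|v\|\le\frac13\|v\|^2+\frac32N^{3/2}\varepsilon^2.
$$

It follows that

$$
\int_0^\infty2He^{-2\tau t}dt\ \ge\ \frac13\|v\|^2-\frac32N^{3/2}\varepsilon^2.\tag{24}
$$

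Next, $\zeta_k^+(0)=\varepsilon\delta_{kj}$. By (22), the Laplace transform of $\tilde v$ takes the value $\varepsilon\delta_{kj}$ at $z_k-\tau$. Divide this transform by the Blaschke product with zeros $z_k-\tau$, $k\ne j$, which preserves its $H^2$ norm. Evaluation at $z_j-\tau$ and the Cauchy–Schwarz inequality give

$$
\|v\|^2\ge2(z_j-\tau)\,\varepsilon^2B^2\prod_{k\ne j}(1-t_k)^2,\qquad t_k=\frac{2\tau}{z_j+z_k}.
$$

Here $t_k\le\frac12$, and (19) gives $\sum_kt_k\le N^{-1}\sum_kz_k^{-1}\le1$. Using $1-t\ge4^{-t}$ on $[0,\frac12]$ and $2(z_j-\tau)\ge N^{-1/2}$ results in

$$
\|v\|^2\ge\frac{\varepsilon^2B^2}{16\sqrt N}.\tag{25}
$$

If the work never exceeds $wT(0)$, then $2H\le(1+w)\varepsilon^2$, so the left side of (24) is at most $N(1+w)\varepsilon^2$. Together, (24) and (25) give the lower bound in (21), with $w$ in place of $W$.

*Nonlinear terms.* Consider a trajectory of the full plant with $|\xi|\le\delta$. Constants in this step may depend on $N$ and $m_c$, but not on $\delta$, $\varepsilon$ or the input. The remainders in (18) enter (22) as extra forcing of norm $O(\delta\|\xi\|)$. Thus

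$$
\|\xi\|=O(\|v\|+\varepsilon+\delta\|\xi\|),\qquad\varepsilon=\zeta_j^+(0)=O(\|v\|+\delta\|\xi\|).
$$

For small $\delta$, these estimates give $\|\xi\|+\varepsilon=O(\|v\|)$.

The remainders therefore change the left side of (24) by $O(\delta\|v\|^2)$. They change the $N$ interpolation values by $O(\delta\|v\|)$, and these values are restored by adding to $\tilde v$ a combination of the functions $e^{-(z_k-\tau)t}$ with $L^2$ norm $O(\delta\|v\|)$. Hence (24) and (25) hold with $\|v\|^2$ multiplied by $1+O(\delta)$. For any $w>W$, such trajectories exist with arbitrarily small $\delta$. Letting $\delta\to0$ and then $w\to W$ completes the proof. ∎

It remains to determine the growth of $B$.

**Proposition 5.** Consider the nonlinear $N$-link cart-pole with $m_c\ge2$ and $\log m_c=o(N)$. Then

$$
\lim_{N\to\infty}(\kappa^\star)^{1/N}=\lim_{N\to\infty}\Theta^{1/N}=\lim_{N\to\infty}W^{1/N}=C,
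$$

where

$$
C=\exp\left[\frac8\pi\left(\frac\varphi{\cos\varphi}+\int_0^\varphi\frac t{\sin t}\,dt\right)\right]=27.31\ldots\tag{26}
$$

and $\varphi=0.58528\ldots$ is the unique solution in $(0,\pi/2)$ of $\cos\varphi\cdot\operatorname{artanh}(\cos\varphi)=1$.

*Proof.* By (10) and (21), it suffices to show that $B^{2/N}\to C$. Put $x_k=z_k/(2\sqrt N)\in(0,1]$ and

$$
\Gamma(x,s)=\log\frac{x+s}{|x-s|},\qquad\Psi(x)=\frac4\pi\int_0^1\Gamma(x,s)\sqrt{1-s^2}\,ds.
$$

Then $\log B_j=\sum_{k\ne j}\Gamma(x_j,x_k)$.

For $z\ge N^{-1/2}$, the coefficient in (L3) is less than $\pi^2N$. Sturm comparison therefore gives $x_{k+1}-x_k\ge1/(2N)$. For $0<h<1$, introduce the continuous kernel

$$
\Gamma_h(x,s)=\log\frac{\max(x+s,h)}{\max(|x-s|,h)}.
$$

The difference $\Gamma-\Gamma_h$ vanishes for $|x-s|\ge h$ and otherwise lies between $0$ and $\log(2/|x-s|)$. By the spacing estimate, replacing $\Gamma$ by $\Gamma_h$ changes $N^{-1}\log B_j$ by at most $4\int_0^h\log(2/t)\,dt$. The same bound holds for the change in $\Psi$.

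Since $\Gamma_h$ is uniformly continuous on $[0,1]^2$, (L4) applies to it uniformly in $x$, and the omitted term $k=j$ contributes $O(1/N)$. Letting $N\to\infty$ and then $h\to0$ gives

$$
\max_j\left|N^{-1}\log B_j-\Psi(x_j)\right|\to0.
$$

The function $\Psi$ is continuous and the points $x_j$ become dense in $[0,1]$. Hence $N^{-1}\log B\to\max_{[0,1]}\Psi$.

For $0<x<1$, put $c=\sqrt{1-x^2}$. Differentiation, followed by the substitution $t=\sqrt{1-s^2}$, gives

$$
\Psi'(x)=\frac8\pi\,\mathrm{p.v.}\!\int_0^1\frac{t^2}{c^2-t^2}\,dt=\frac8\pi\,(c\operatorname{artanh}c-1).
$$

This derivative is strictly decreasing in $x$, so the maximum is at $x=\sin\varphi$. Integration from $\Psi(0)=0$ gives

$$
\Psi(\sin\vartheta)=\frac4\pi\left[(\vartheta+\sin\vartheta\cos\vartheta)\operatorname{artanh}(\cos\vartheta)-\sin\vartheta+\int_0^\vartheta\frac t{\sin t}\,dt\right].
$$

At $\vartheta=\varphi$, this equals $\frac12\log C$. ∎

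**Remark 1.** The bound (21) is already large for short chains. For $N=10$, the tabulated zeros of $L_{10}$ give $B_7>3.4\times10^5$, and hence $W>7\times10^7$.

## VI. CONCLUSIONS AND FUTURE WORKS

The added kinetic energy of a passive energy-shaping controller has been bounded from below by a Zolotarev number, and the bound is exact for an explicit family of linear plants. Arbitrary inputs can improve on the worst-case local kinetic overshoot of linear energy shaping by at most a polynomial factor. For the multi-link cart-pole, they cannot improve the exponential rate of the peak work. The following questions remain open.

- For nonlinear plants with $n-m\ge2$, $\kappa^\star$ bounds every design from below, but is shown to be approached only by designs for the linearisation. Solvability of the nonlinear matching conditions is not claimed, and those conditions may impose a further cost.
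- The factor $64n^3$ in (10) is not claimed to be optimal. The best power of $n$ is unknown.
- The bounds concern the equilibrium. The additional energy needed to certify a prescribed region of attraction has not been determined.
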